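\documentclass[onecolumn,notitlepage,11pt,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{\Large Bound Entangled Codewords Can Exceed the\\ Product-State Capacity by an Unbounded Amount}
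\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomamichel and Tan determined the first- and second-order coding rates of an arbitrary quantum channel used with separable codewords. We show that separability cannot be relaxed to positivity of the partial transpose, or to any fixed level of the Doherty--Parrilo--Spedalieri hierarchy, even at first order. For every level we construct finite-dimensional channels whose Holevo capacity is arbitrarily small, but over which codewords passing that level achieve an arbitrarily large rate. These codewords are bound entangled, entangle only pairs of channel uses, and produce separable outputs. The construction turns a sum-of-squares lower bound for parity equations into a channel that is almost constant on single inputs, yet maps a joint input with positive partial transposes into the symmetric subspace. We also show that, in the worst case over channels of output dimension $d$, the level needed to recover the Holevo capacity up to a small constant lies between $(\log d)^{1/2-o(1)}$ and $d^{6+o(1)}$.
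\end{abstract}

\maketitle

\section{Introduction}

The coding theorem of Holevo~\cite{holevo} and of Schumacher and Westmoreland~\cite{sw} identifies the rate at which a quantum channel $\cW$ transmits classical information. If $M^*(\cW^n,\eps)$ is the largest number of messages that $n$ uses convey with average error at most $\eps$, then
\begin{align}
 \lim_{\eps\to0}\liminf_{n\to\infty}\frac1n\log M^*(\cW^n,\eps)=\lim_{n\to\infty}\frac1n\chi(\cW^n),
\end{align}
where $\chi$ is the Holevo capacity. Hastings~\cite{hastings} showed that the right-hand side can exceed $\chi(\cW)$. Entangling the inputs of different channel uses can therefore raise the rate.

Tomamichel and Tan~\cite{tt} gave a converse bound that depends only on the set of outputs available to the sender. When this set is $\conv(\im(\cW)^{\otimes n})$, the geometry of the image $\im(\cW)$ fixes the two leading terms of the logarithm of the optimal code size. This happens for image-additive channels~\cite{fnw}, whatever the codewords. It also happens for \emph{every} channel if the codewords are separable, and in that case~\cite[Cor.~7]{tt} gives
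\begin{align}\label{eq:tt}
 \log M^*_{\rm sep}(\cW^n,\eps)=n\chi(\cW)+\sqrt{nV_\eps(\cW)}\,\Phi^{-1}(\eps)+o(\sqrt n).
\end{align}
Here $V_\eps(\cW)$ is the dispersion and $\Phi$ is the standard normal distribution function.

One way to go beyond these results is to enlarge the class of channels. Song and Fang~\cite{sf} recently proved the same expansion for unrestricted codewords over entanglement-breaking and Hadamard channels, among others, answering a question in~\cite{tt}. The other way is to keep all channels and enlarge the class of codewords. The natural candidates are the states with positive partial transpose (PPT)~\cite{peres} and the successive levels of the Doherty--Parrilo--Spedalieri (DPS) hierarchy~\cite{dps}, which shrink to the separable states.

There are reasons to expect such an extension. No entanglement can be distilled from a PPT state~\cite{hhh}, and PPT states are useless for dense coding over a noiseless channel~\cite{hhhlt}. Moreover, the violations of additivity known to us, from~\cite{hw,hastings,asw} to the recent constructions in~\cite{lw,sg,wang}, use a maximally entangled input or a close variant of one. The result nearest to ours is due to Wang~\cite{wang}, who found channels whose Holevo capacity tends to zero while their two-use Holevo capacity diverges.

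Bound entanglement has also been studied as a resource shared between sender and receiver~\cite{bwy}, and an example in which a PPT state helps is given in~\cite{notall}. In that setting one half of the state reaches the receiver intact, whereas every part of a codeword has to pass through the channel. We know of no earlier example in which PPT codewords exceed $\chi(\cW)$.

\subsection{Main Contributions}

We show that~\eqref{eq:tt} extends to none of these classes. The results are stated in Section~\ref{sec:results}.

\begin{enumerate}
\item For every $q\ge2$ we construct a channel whose outputs are all close to the maximally mixed state, together with a PPT state on $q$ inputs whose output lies \emph{exactly} in the symmetric subspace (Theorem~\ref{th:sym}).

\item We deduce that, for every level of the DPS hierarchy, there are channels with arbitrarily small Holevo capacity over which codewords passing that level achieve an arbitrarily large rate (Theorem~\ref{th:main}). Thus the qualitative separation in~\cite{wang} can be obtained without distillable entanglement. The proof does not use any earlier violation of additivity.

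\item The channel must depend on the level. We show that a level polynomial in the output dimension $d$ always restores the first-order term of~\eqref{eq:tt} up to a small constant, whereas a level $(\log d)^{1/2-o(1)}$ does not (Theorem~\ref{th:level}).
\end{enumerate}

The construction starts from the sum-of-squares lower bound of Grigoriev~\cite{grigoriev} and Schoenebeck~\cite{schoenebeck}. Its use for producing states that pass the DPS tests is due to Harrow, Natarajan and Wu~\cite{hnw}, building on the encoding of assignments into amplitudes in~\cite{abdfs}. Harrow and Montanaro~\cite{hm} related swap tests on separable states to minimum output entropies, and PPT states of almost maximal Schmidt number were constructed in~\cite{jl}. What we need in addition is a channel whose Holevo capacity is smaller than the $\frac12\log2$ per use that a swap test yields. We obtain it from a bound on condensation in a constrained bosonic system and from a random compression argument that tolerates large output eigenvalues.

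\section{Preliminaries}

All Hilbert spaces are finite-dimensional and logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $\delta_{\tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance, and $\Sym^k(A)$ for the symmetric subspace of $A^{\otimes k}$.

A multipartite state is \emph{PPT} if its partial transpose with respect to every subset of the parties is positive semi-definite. This property does not depend on the local bases. It is preserved, up to normalization, under $\rho\mapsto X\rho X^\dagger$ whenever $X$ is a tensor product of local linear maps.

\subsection{Codes with Restricted Codewords}

\begin{definition}
A state on $A_1\otimes\dots\otimes A_n$ \emph{passes level $L$} if it has an extension to $A_1^{\otimes L}\otimes\dots\otimes A_n^{\otimes L}$ that is supported on $\bigotimes_i\Sym^L(A_i)$ and is PPT as a state of $nL$ parties.
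\end{definition}

Level one consists of the PPT states, and each level is contained in the previous one. A state passes all levels if and only if it is fully separable~\cite{dps}. Each level is closed under mixtures, under tensor products of states on different parties, and under party-wise tensor products of states on the same parties.

A code for $n$ uses of a channel $\cW$ with input space $A$ consists of a state on $A^{\otimes n}$ for each message and an arbitrary decoding measurement. Let $M_L^*(\cW^n,\eps)$ be the largest size of a code with average error at most $\eps$ whose codewords all pass level $L$. Define $M^*_{\rm sep}$ in the same way with fully separable codewords, and set
\begin{align}
 C_L(\cW):=\lim_{\eps\to0}\liminf_{n\to\infty}\frac1n\log M^*_L(\cW^n,\eps).
\end{align}

\subsection{Information Quantities}

We denote the von Neumann entropy by $H$, the binary entropy by $h_2$, and the relative entropy by $D(\cdot\|\cdot)$. The Holevo capacity is the divergence radius of the image~\cite[Thm.~2]{tt},
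\begin{align}\label{eq:radius}
 \chi(\cW)=\min_\sigma\max_\rho D(\cW(\rho)\|\sigma).
\end{align}
For a completely positive map $\Lambda$ we put $\nu_p(\Lambda):=\max_\rho\|\Lambda(\rho)\|_p$, where $\rho$ ranges over states. We use the following known facts.

\begin{lemma}\label{lm:facts}
Let $B$ have dimension $d$ and let $g(\xi):=(1+\xi)\log(1+\xi)-\xi\log\xi$.
\begin{enumerate}
\item If $\delta_{\tr}(\rho_B,\sigma_B)\le\xi\le\frac12$, then $|H(\rho)-H(\sigma)|\le\xi\log d+h_2(\xi)$ \emph{\cite{audenaert}}.
\item If $\delta_{\tr}(\rho_{BC},\sigma_{BC})\le\xi\le1$, then $|H(B|C)_\rho-H(B|C)_\sigma|\le2\xi\log d+g(\xi)$ \emph{\cite{winter}}.
\item If $\Lambda$ is a positive multiple of an entanglement-breaking channel, then $\nu_p(\Lambda^{\otimes\ell})=\nu_p(\Lambda)^\ell$ for all $p\ge1$ and $\ell\ge1$ \emph{\cite{king}}.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:results}

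\subsection{An Almost Constant Channel with Symmetric Joint Output}

Suppose that a separable input to two uses of a channel gives an output supported on the symmetric subspace. Each product term $\sigma_1\otimes\sigma_2$ of that output then has $\tr(\sigma_1\sigma_2)=1$, so the image of the channel contains a pure state. For PPT inputs the image can be arbitrarily close to the maximally mixed state.

\begin{theorem}\label{th:sym}
There are absolute constants $c_0,C_0>0$ with the following property. Let $q\ge2$ be an integer, let $t\ge C_0q^2\log^3q$, and set $\gamma=c_0/(q\log q)^2$. Then there exist a power of two $m$ with $t\le\log m\le2t$, a channel $\cV$ from a space $A$ to $\bbC^m$, and a state $\omega$ on $A^{\otimes q}$ such that:
\begin{enumerate}
\item $\delta_{\tr}(\cV(\rho),\id/m)\le m^{-\gamma}$ for every state $\rho$ on $A$.
\item $\omega$ is PPT and is supported on $\Sym^q(A)$.
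\item $\cV^{\otimes q}(\omega)$ is supported on $\Sym^q(\bbC^m)$.
\end{enumerate}
\end{theorem}

\paragraph*{Summary of the Proof:}
The proof is given in Section~\ref{sec:construction}. We encode an unsatisfiable system of parity equations as quadratic constraints on $k$ bosons, and consider the channel that outputs one boson. A solution of the system would give a condensate $v^{\otimes k}$, and hence a pure output. There is no solution, and we show that this keeps a fixed fraction of the particles out of every small set of modes. On the other hand, a sum-of-squares pseudo-expectation imitates a distribution over solutions. It gives a PPT state of $kq$ bosons that obeys all constraints.

We then take many copies of the channel, so that the weight of the condensed part becomes exponentially small, and apply one Gaussian matrix to the joint output. This makes every single-use output almost flat. Since the same matrix acts at each of the $q$ uses, the permutation symmetry survives.

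\subsection{Coding with Bound Entangled Codewords}

Our main result shows that the relaxations of separability fail by an unbounded margin.

\begin{theorem}\label{th:main}
Let $L\ge1$ and $\delta,R>0$. There is a channel $\cW$, with finite output dimension $d$, such that $D(\cW(\rho)\|\id/d)\le\delta$ for every input $\rho$ and, for every $\eps\in(0,1)$,
\begin{align}
 \log M^*_{\rm sep}(\cW^n,\eps)&\le n\delta+O(\sqrt n),\label{eq:sep}\\
 \log M^*_L(\cW^n,\eps)&\ge nR-O(\log n).\label{eq:ppt}
\end{align}
The codewords in~\eqref{eq:ppt} can be taken to be tensor products of states on at most two uses, with fully separable outputs. The implied constants may depend on $\cW$ and $\eps$.
\end{theorem}

\begin{remark}
When $R>\delta$, the two-use states in our codes are entangled and PPT, and hence bound entangled. Their outputs are separable but lie outside $\conv(\im(\cW)^{\otimes2})$. The converse in~\cite{tt} therefore needs the factors of the output to belong to the image. Separability of the output alone is not enough, even for PPT inputs.
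\end{remark}

\begin{remark}
The channel is obtained by a probabilistic argument and its dimensions are very large. Unlike the gap in~\cite{wang}, which is for unrestricted inputs, ours is not linear in the number of output qubits.
\end{remark}

\subsection{The Level Needed in a Given Output Dimension}

The order of the quantifiers in Theorem~\ref{th:main} cannot be reversed.

\begin{theorem}\label{th:level}
Let $L\ge1$.
\begin{enumerate}
\item If $\cW$ has output dimension $d$ and $\xi:=d^3\sqrt{2\log(L+1)/L}\le1$, then
\begin{align}
 C_L(\cW)\le\chi(\cW)+2\xi\log d+g(\xi).
\end{align}
\item There is a channel $\cW$ with output dimension $d$ such that $\log d=O(L^2\log^3(2L))$, $\chi(\cW)\le0.01$ and $C_L(\cW)\ge0.34$.
\end{enumerate}
\end{theorem}

Let $L^*(d)$ be the least level at which $C_L(\cW)\le\chi(\cW)+\frac14$ for all channels of output dimension at most $d$, with no restriction on the input dimension. Theorem~\ref{th:level} gives
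\begin{align}
 (\log d)^{1/2-o(1)}\le L^*(d)\le d^{6+o(1)}.
\end{align}
We do not know the true order of $L^*(d)$. We also do not know whether every entangled state, after taking tensor powers and filtering locally, yields codewords that exceed the Holevo capacity of some channel.

\section{Proofs: Construction of the Channel}\label{sec:construction}

This section proves Theorem~\ref{th:sym}. All implied constants in it are absolute. We first build a channel whose output $p$-norm decays exponentially under tensor powers.

\begin{proposition}\label{pr:seed}
For every $q\ge2$ there are a power of two $r=\Theta(q)$, a number $\theta\in(0,\frac12]$ with $1/\theta=\Theta(q\log q)$, integers $k,d_0$ with $\log k=O(q\log^2q)$ and $k+d_0\le rk$, a subspace $A_0\subseteq\Sym^k(\bbC^{d_0})$, and a state $\omega_0$ on $A_0^{\otimes q}$ such that:
\begin{enumerate}
\item $\omega_0$ is PPT and is supported on $\Sym^{kq}(\bbC^{d_0})$.
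\item Let $\Lambda$ be the channel on $A_0$ that traces out $k-1$ particles, and let $p=1/(1-\theta)$. Then $\nu_p(\Lambda^{\otimes\ell})\le r^{-10\theta\ell}$ for all $\ell\ge1$.
\end{enumerate}
\end{proposition}

The two parts are proved in Sections~\ref{sec:state} and~\ref{sec:norm}.

\subsection{A PPT State from an Unsatisfiable System}\label{sec:state}

We use the following result; see also~\cite[Sec.~3.3]{hnw}.

\begin{lemma}[\cite{grigoriev,schoenebeck}]\label{lm:gs}
There is a constant $\beta\in(0,1)$ such that, for every integer $N\ge1/\beta$, there is a nonempty system of equations
\begin{align}
 x_{e_1}x_{e_2}x_{e_3}=b_e,\qquad b_e\in\{\pm1\},\quad e=1,\dots,T,
\end{align}
in the variables $x_1,\dots,x_N$ with the following properties.
\begin{enumerate}
\item Every $x\in\{\pm1\}^N$ violates at least a quarter of the equations.
\item There is a linear functional $\pE$ on the real polynomials of degree at most $\beta N$ such that $\pE[1]=1$, $\pE[P^2]\ge0$, $\pE[(x_i^2-1)P]=0$ and $\pE[(x_{e_1}x_{e_2}x_{e_3}-b_e)P]=0$ for all $i$, $e$ and all real polynomials $P$ for which the argument has degree at most $\beta N$.
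\end{enumerate}
\end{lemma}

Let $r$ be the least power of two with $r\ge1+4q/\beta$, and set
\begin{align}\label{eq:param}
 \delta_0=\frac1{600},\quad f=\frac{\delta_0^2}{16r},\quad \theta=\frac f{20\log r},\quad
 s=\Big\lceil\Big(\frac{8r}f\Big)^{1/\theta}\Big\rceil,\quad k=s^4,\quad N=\Big\lceil\frac{3kq}\beta\Big\rceil.
\end{align}
Then $r$, $\theta$ and $k$ have the orders stated in Proposition~\ref{pr:seed}. Fix a system as in Lemma~\ref{lm:gs}. For $z=(z_0,\dots,z_N)\in\bbC^{N+1}$ define
\begin{align}
 \iota(z):=\frac1{2\sqrt T}\bigoplus_{e=1}^T(z_0,z_{e_1},z_{e_2},z_{e_3})\in\bbC^{4T}.
\end{align}
The range of $\iota$ has a real orthonormal basis, which we use to identify it with $\bbC^{d_0}$. Since $d_0\le N+1\le4kq/\beta$, we have $k+d_0\le rk$.

On the $e$-th block of $\bbC^{4T}$, with coordinates $y_0,\dots,y_3$, consider the four quadratic forms
\begin{align}\label{eq:forms}
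 y_1^2-y_0^2,\qquad y_2^2-y_0^2,\qquad y_3^2-y_0^2,\qquad y_1y_2-b_ey_0y_3.
\end{align}
Restrict these $4T$ forms to $\bbC^{d_0}$, and let $\cI$ be the complex span of their symmetric matrices. The first part of Lemma~\ref{lm:gs} implies that no unit vector nearly satisfies all of them. The following statement is proved in Appendix~\ref{app:sound}.

\begin{lemma}\label{lm:sound}
For every unit vector $u\in\bbC^{d_0}$ there is $M\in\cI$ with $\|M\|\le1$ and $|u^TMu|\ge\delta_0$.
\end{lemma}

Let $a_1,\dots,a_{d_0}$ be the bosonic annihilation operators on $\bigoplus_j\Sym^j(\bbC^{d_0})$. Define
\begin{align}
 Q_M:=\sum_{i,j}M_{ij}a_ia_j,\qquad A_0:=\big\{\psi\in\Sym^k(\bbC^{d_0})\,\big|\,Q_M\psi=0\text{ for all }M\in\cI\big\}.
\end{align}

\begin{proof}[Proof of Proposition~\ref{pr:seed}, Part 1]
The vector $v(x):=\iota(1,x)$ has real affine entries. Applying $\pE$ entrywise, put
\begin{align}
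 \omega_0:=\pE\big[(v(x)v(x)^T)^{\otimes kq}\big].
\end{align}
The entries have degree at most $2kq$, and $2kq+2\le\beta N$. For a complex vector $\phi$, the number $\langle\phi|\omega_0|\phi\rangle$ is $\pE$ of a sum of two real squares, so $\omega_0\ge0$. The polynomial $v^Tv-1$ is a linear combination of the $x_i^2-1$, so $\tr\omega_0=1$. Every permutation of the $kq$ particles fixes $v^{\otimes kq}$, so $\omega_0$ is supported on $\Sym^{kq}(\bbC^{d_0})$. Finally, $vv^T$ is a symmetric matrix, so $\omega_0$ is unchanged by transposing any set of particles.

Group the particles into $q$ parties of $k$ particles each. It remains to show that each party is supported on $A_0$. We have
\begin{align}
 Q_Mv^{\otimes k}=\sqrt{k(k-1)}\,(v^TMv)\,v^{\otimes(k-2)}.
\end{align}
For $M\in\cI$, the polynomial $v^TMv$ is a linear combination of the $x_i^2-1$ and of
\begin{align}
 x_{e_1}x_{e_2}-b_ex_{e_3}=x_{e_3}(x_{e_1}x_{e_2}x_{e_3}-b_e)-x_{e_1}x_{e_2}(x_{e_3}^2-1).
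\end{align}
Thus every entry of $(Q_M\otimes\id)\omega_0$ is a linear combination of the vanishing expressions in Lemma~\ref{lm:gs}, of degree at most $2kq+2$. Hence $(Q_M\otimes\id)\omega_0=0$, and by symmetry $\omega_0$ is supported on $A_0^{\otimes q}$.
\end{proof}

\subsection{Bounding the Output Norm}\label{sec:norm}

For a unit vector $u$ write $a_u:=\sum_i\bar u_ia_i$. We first show that the constraints prevent complete condensation into one mode.

\begin{lemma}\label{lm:mode}
Let $k'\le k$, and let $\psi\in\Sym^{k'}(\bbC^{d_0})$ be a unit vector annihilated by $Q_M$ for all $M\in\cI$. Then $\|a_u\psi\|^2\le(1-f)k$ for every unit vector $u$.
\end{lemma}

\begin{proof}
Suppose that $\|a_u\psi\|^2>(1-f)k$. Put $c_i:=a_i-u_ia_u$. Since $\sum_ic_i^\dagger c_i=\sum_ia_i^\dagger a_i-a_u^\dagger a_u$, we have $\sum_i\|c_i\psi\|^2<fk$. Take $M$ from Lemma~\ref{lm:sound}. The annihilation operators commute, so
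\begin{align}\label{eq:expand}
 0=Q_M\psi=(u^TMu)\,a_u^2\psi+a_u\sum_i(Mu)_i\,c_i\psi+\sum_ia_i\sum_jM_{ij}c_j\psi.
\end{align}
Let $\hat n:=a_u^\dagger a_u$, with expectations taken in $\psi$. Then
\begin{align}
 \|a_u^2\psi\|^2=\langle\hat n(\hat n-1)\rangle\ge\langle\hat n\rangle(\langle\hat n\rangle-1)\ge k^2/4,
\end{align}
so the first term in~\eqref{eq:expand} has norm at least $\delta_0k/2$. By the Cauchy--Schwarz inequality, the second has norm less than $\sqrt k\sqrt{fk}$. On $\Sym^{k'-2}(\bbC^{d_0})$ the operator $\sum_ia_ia_i^\dagger$ equals $k'-2+d_0\le rk$. Since $\|M\|\le1$, the third term therefore has norm less than $\sqrt{rk}\sqrt{fk}$. Hence $\delta_0k/2<2k\sqrt{rf}$, which contradicts the definition of $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:seed}, Part 2]
We pass from one mode to $s$ modes, then to the $p$-norm, and finally to tensor powers.

Let $\psi\in A_0$ be a unit vector and $\sigma=\Lambda(\proj\psi)$. Let $P$ project onto eigenvectors for the $s':=\min\{s,d_0\}$ largest eigenvalues of $\sigma$. Let $\hat n_P$ count the particles in the range of $P$, so that $\langle\hat n_P\rangle=k\tr(P\sigma)$. For a uniformly random unit vector $u$ in this range, the average of $\proj u^{\otimes j}$ is the normalized projector onto the symmetric subspace of $j$ copies of the range. Consequently,
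\begin{align}\label{eq:factorial}
 \hat n_P(\hat n_P-1)\cdots(\hat n_P-j+1)=\binom{s'+j-1}{j}\int(a_u^\dagger)^ja_u^j\,\mathrm du.
\end{align}
Since $a_u$ commutes with every $Q_M$, we can iterate Lemma~\ref{lm:mode} to get $\|a_u^j\psi\|^2\le((1-f)k)^j$. The left-hand side of~\eqref{eq:factorial} is at least $\max\{\hat n_P-j,0\}^j$, which is a convex function of $\hat n_P$. The binomial coefficient is at most $(j+1)^s$. Jensen's inequality with $j=s^2$ now gives
\begin{align}
 \tr(P\sigma)\le\frac jk+(j+1)^{s/j}(1-f)\le1-f+2s^{-\theta}.
\end{align}
In the last step we used $(s^2+1)^{1/s}\le1+s^{-1/2}$, which holds because $s\ge10^4$.

The remaining eigenvalues of $\sigma$ are at most $1/s$ and have sum at most one, so their $p$-norm is at most $s^{-\theta}$. By convexity, $\nu_p(\Lambda)\le1-f+3s^{-\theta}$.

Now put $\widetilde\Lambda(X):=\Lambda(X)+\tr(X)\,\id/k$. Expanding the projector onto $\Sym^{k+1}(\bbC^{d_0})$ in the transpositions that move the last particle gives the standard identity (cf.~\cite{chiribella})
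\begin{align}
 \widetilde\Lambda(X)=\frac{k+d_0}k\binom{k+d_0-1}k\int\langle u^{\otimes k}|X|u^{\otimes k}\rangle\,\proj u\,\mathrm du,
\end{align}
where $u$ is now uniform on the unit sphere of $\bbC^{d_0}$. Thus $\widetilde\Lambda$ is a positive multiple of an entanglement-breaking channel on $A_0$. Since $\|\id/k\|_p=d_0^{1-\theta}/k\le rk^{-\theta}\le rs^{-\theta}$, the choice of $s$ gives
\begin{align}
 \nu_p(\widetilde\Lambda)\le1-f+4rs^{-\theta}\le1-f/2\le r^{-10\theta}.
\end{align}
The map $\widetilde\Lambda^{\otimes\ell}-\Lambda^{\otimes\ell}$ is completely positive. Part 3 of Lemma~\ref{lm:facts} therefore yields $\nu_p(\Lambda^{\otimes\ell})\le\nu_p(\widetilde\Lambda)^\ell\le r^{-10\theta\ell}$.
\end{proof}

\subsection{Random Compression of the Output}

Let $V=\sum_i|i\rangle\otimes K_i$ be an isometry from $A'$ into $B\otimes E$. Choose $\kappa\ge1$ with $\|\sum_iK_iK_i^\dagger\|\le\kappa$, and put $\lambda:=\log(\dim A'+\dim E)$. For a linear map $X$ defined on $B$ we abbreviate $(X\otimes\id_E)V$ to $XV$. A \emph{Gaussian matrix} has independent complex Gaussian entries of mean zero and $\bbE|G_{ij}|^2=1$. The following estimate is proved in Appendix~\ref{app:mean}.

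\begin{lemma}\label{lm:mean}
There is an absolute constant $C_1$ such that, with $w:=C_1\kappa\lambda^{3/2}$, a Gaussian matrix $G:B\to\bbC^j$ satisfies $\bbE\|(GV)^\dagger(GV)-j\,\id\|\le w\sqrt j$.
\end{lemma}

The next proposition turns a bound on the output $p$-norm into uniform closeness to the maximally mixed state. We need it for $p$ close to one, where the largest output eigenvalue may be far above $1/m$.

\begin{proposition}\label{pr:compress}
There is an absolute constant $C_2$ such that the following holds. Let $\theta\in(0,\frac12]$, $p=1/(1-\theta)$ and $m\ge2$. Suppose that
\begin{align}\label{eq:hyp}
 \max_\rho\big\|\tr_E(V\rho V^\dagger)\big\|_p\le m^{-2\theta},\qquad w\le m^{1/4},\qquad m^{\theta^2/4}\ge16\log m.
\end{align}
Then there is $G:B\to\bbC^m$ such that $GV$ is injective and every state $\rho$ supported on the range of $GV$ satisfies $\delta_{\tr}(\tr_E\rho,\id/m)\le C_2m^{-\theta^2/4}$.
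\end{proposition}

\begin{proof}
Put $\zeta:=m^{-\theta^2/4}$ and $h:=m^{(1-\theta)/2}$. The assumptions imply
\begin{align}\label{eq:small}
 m^{-1/4}\le\zeta\le\tfrac1{16},\qquad m^{1/4}\le h,\qquad 3\log(3m)\,m^{-\theta/2}\le\zeta^2.
\end{align}
For the last inequality, note that $m^{\theta/2}\zeta^2\ge\zeta^{-2}\ge(16\log m)^2$. Let $\cY_j$ be the set of isometries $\bbC^j\to\bbC^m$, and define a seminorm on linear maps $X:B\to\bbC^m$ by
\begin{align}
 \sN(X):=\max_{1\le j\le m}\ \max_{Y\in\cY_j}\ j^{-\theta/2}\,\|Y^\dagger XV\|.
\end{align}

\emph{(a) Small perturbations.} Put $t_j^2:=3jm\log(3m)$ for $1\le j\le m$. We claim that
\begin{align}\label{eq:perturb}
 \|X\|_2\le t_j\quad\Longrightarrow\quad\|XV\|\le\zeta j^{\theta/2}\big(\sN(X)+h\big).
\end{align}
Let $\alpha=m^{-\theta/2}$. Split $X=X'+X''$, where $X'$ consists of the $\lfloor\alpha j\rfloor$ leading terms of a singular value decomposition. By the definition of $\sN$,
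\begin{align}
 \|X'V\|\le(\alpha j)^{\theta/2}\,\sN(X)=\zeta j^{\theta/2}\,\sN(X).
\end{align}
The operator $Z=X''^\dagger X''$ has $\|Z\|_1\le t_j^2$ and $\|Z\|\le t_j^2/(\alpha j)$. Hence $\|Z\|_{1/\theta}\le t_j^2(\alpha j)^{\theta-1}$. H\"older's inequality, \eqref{eq:hyp} and~\eqref{eq:small} give
\begin{align}
 \|X''V\|^2\le m^{-2\theta}\,t_j^2\,(\alpha j)^{\theta-1}\le j^\theta h^2\cdot3\log(3m)\,m^{-\theta/2}\le j^\theta h^2\zeta^2.
\end{align}
This proves~\eqref{eq:perturb}.

\emph{(b) A good event.} Let $G:B\to\bbC^m$ be Gaussian, and let $\mu$ be the least number with $\Pr[\sN(G)\le\mu]\ge\frac34$. For $Y\in\cY_j$ consider the closed set
\begin{align}
 \mathcal A_Y:=\big\{G_0\,\big|\,\sN(G_0)\le\mu\ \text{ and }\ \|Y^\dagger G_0V\|\le\sqrt j+2w\big\}.
\end{align}
The matrix $Y^\dagger G$ is Gaussian. By Lemma~\ref{lm:mean} and Markov's inequality, $\|Y^\dagger GV\|^2\le j+4w\sqrt j$ with probability at least $\frac34$. Thus $\Pr[G\in\mathcal A_Y]\ge\frac12$. By the Gaussian isoperimetric inequality~\cite{ledoux}, the Hilbert--Schmidt distance from $G$ to $\mathcal A_Y$ exceeds $t_j$ with probability at most $e^{-t_j^2}$.

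For each $j$ choose a $1/m$-net of $\cY_j$ in operator norm with at most $(3m)^{2jm}$ elements. With probability at least $1-\sum_j(3m)^{-jm}\ge\frac78$, the matrix $G$ is within distance $t_j$ of $\mathcal A_Y$ for every $j$ and every $Y$ in the $j$-th net. Lemma~\ref{lm:mean} also shows that, with probability at least $\frac78$,
\begin{align}\label{eq:iso}
 \big\|(GV)^\dagger(GV)-m\,\id\big\|\le8w\sqrt m\le8\zeta m.
\end{align}
Let $\mathcal E$ be the intersection of these two events. Then $\Pr[\mathcal E]\ge\frac34$.

\emph{(c) Bounding the seminorm by itself.} Suppose that $\mathcal E$ occurs. For $Y$ in the $j$-th net, write $G=G_0+X$ with $G_0\in\mathcal A_Y$ and $\|X\|_2\le t_j$. Then $\sN(X)\le\sN(G)+\mu$, and~\eqref{eq:perturb} applies. Passing from the net to all of $\cY_j$ costs at most $\|GV\|/m\le1$, by~\eqref{eq:iso}. Since $2w+1\le3m^{1/4}$, we obtain
\begin{align}\label{eq:key}
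 \|Y^\dagger GV\|\le\sqrt j+3m^{1/4}+\zeta j^{\theta/2}\big(\sN(G)+\mu+h\big)\qquad\text{for all }j\text{ and }Y\in\cY_j.
\end{align}
Dividing by $j^{\theta/2}$ and maximizing gives $\sN(G)\le4h+\frac14(\sN(G)+\mu+h)$, and hence $\sN(G)\le6h+\mu/3$. This holds with probability at least $\frac34$, so the definition of $\mu$ forces $\mu\le6h+\mu/3$. Thus $\mu\le9h$, and $\sN(G)\le9h$ on $\mathcal E$. Substituting into~\eqref{eq:key} and using $j^{\theta/2}h\le\sqrt m$, we find
\begin{align}
 \|Y^\dagger GV\|\le\sqrt j+22\,\zeta\sqrt m.
\end{align}

Fix any $G$ in $\mathcal E$. By~\eqref{eq:iso}, $GV$ is injective. If $\phi$ is a unit vector in its range and $\Pi=YY^\dagger$ is a projector of rank $j$, then
\begin{align}
 \langle\phi|\Pi\otimes\id_E|\phi\rangle\le\frac{\big(\sqrt{j/m}+22\zeta\big)^2}{1-8\zeta}\le\frac jm+C_2\zeta.
\end{align}
Maximizing over $\Pi$ proves the claim for pure states, and convexity extends it to mixed states.
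\end{proof}

\subsection{Proof of Theorem~\ref{th:sym}}

\begin{proof}
Take the objects of Proposition~\ref{pr:seed}, and let $V_0$ be the inclusion of $A_0$ into $\bbC^{d_0}\otimes\Sym^{k-1}(\bbC^{d_0})$. Its components $K_i$ are the restrictions of $a_i/\sqrt k$ to $A_0$. Therefore
\begin{align}
 \sum_iK_iK_i^\dagger\le\frac{k-1+d_0}{k}\,\id\le r\,\id.
\end{align}
Choose $\ell$ so that $m:=r^{5\ell}$ satisfies $t\le\log m\le2t$, which is possible if $C_0$ is large enough. We apply Proposition~\ref{pr:compress} to $V=V_0^{\otimes\ell}$, with $B=(\bbC^{d_0})^{\otimes\ell}$ and $\kappa=r^\ell=m^{1/5}$.

The first condition in~\eqref{eq:hyp} is Part 2 of Proposition~\ref{pr:seed}. The second reads $C_1\lambda^{3/2}\le m^{1/20}$. Here $\lambda\le2k\ell\log(rk)$, so $\log\lambda\le\log\log m+O(q\log^2q)$. The third condition holds once $\log m$ exceeds a suitable multiple of $\theta^{-2}\log(1/\theta)=\Theta(q^2\log^3q)$. For a large enough absolute constant $C_0$, all three conditions therefore hold, and also $C_2m^{-\theta^2/4}\le m^{-\theta^2/8}$. Choose $c_0$ so that $\gamma\le\theta^2/8$ for all $q$.

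Let $G$ be the resulting matrix and $F:=GV$. Let $A\subseteq\bbC^m\otimes E$ be the range of $F$, and let $\cV$ be the partial trace over $E$, restricted to $A$. This gives Property 1.

Regard $\omega_0^{\otimes\ell}$ as a state of $q$ parties, each holding $A_0^{\otimes\ell}$, and set
\begin{align}
 \omega\ \propto\ F^{\otimes q}\,\omega_0^{\otimes\ell}\,(F^\dagger)^{\otimes q}.
\end{align}
This operator is nonzero because $F$ is injective. It is PPT because $F^{\otimes q}$ is a product of local maps.

Each copy of $\omega_0$ is supported on vectors invariant under all permutations of its $kq$ particles. Hence the support of $\omega_0^{\otimes\ell}$, viewed inside $(B\otimes E)^{\otimes q}$, is fixed pointwise by every permutation of the $q$ parties. It is also fixed pointwise by every permutation of the $q$ systems $B$ alone. The map $(G\otimes\id_E)^{\otimes q}$ intertwines both actions with the corresponding actions on $(\bbC^m\otimes E)^{\otimes q}$. The first invariance gives Property 2 and the second gives Property 3.
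\end{proof}

\section{Proofs: Coding Theorems}

\subsection{From Symmetric Outputs to Codes}

Fix $L$ and apply Theorem~\ref{th:sym} with $q=2L$. The marginal of $\omega$ on two parties passes level $L$, since we may regard the $2L$ parties as two groups of $L$ copies. Its output is supported on $\Sym^2(\bbC^m)$.

Let $\cV_1,\dots,\cV_J$ be channels obtained in this way, with output dimensions $m_1,\dots,m_J$ and two-party states $\omega_1,\dots,\omega_J$. Put $\cV=\cV_1\otimes\dots\otimes\cV_J$ and $d=m_1\cdots m_J$. Following Shor~\cite{shor}, we add a classical control. Let $\cG$ be the product of the Clifford groups on the spaces $\bbC^{m_i}$, modulo phases, and write $U_g$ for the unitary representing $g\in\cG$. The channel $\cW$ measures an additional input register to obtain $g\in\cG$, applies $\cV$ to the rest of its input, and conjugates the result by $U_g$. By convexity,
\begin{align}\label{eq:flat}
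 \max_\rho D(\cW(\rho)\|\id/d)\le\log d-\min_\rho H(\cV(\rho)).
\end{align}

\begin{lemma}\label{lm:code}
For every $\eps\in(0,1)$ we have
\begin{align}
 \log M_L^*(\cW^n,\eps)\ge\frac n2\sum_{i=1}^J\log\frac{2m_i}{m_i+1}-O(\log n).
\end{align}
The codewords are tensor products of states on at most two uses and have fully separable outputs.
\end{lemma}

\begin{proof}
For $x\in\cG$ consider the two-use input
\begin{align}
 \tau_x:=\frac1{|\cG|}\sum_{g\in\cG}\proj g\otimes\proj{xg}\otimes\bigotimes_{i=1}^J\omega_i,
\end{align}
where the first two factors are the control registers of the two uses. It passes level $L$ by the closure properties of that level.

The Clifford group is a unitary $2$-design~\cite{dlt}. Twirling with it therefore maps every state on $\Sym^2(\bbC^{m_i})$ to the normalized projector $\pi_i$ onto that subspace. Hence
\begin{align}
 \cW^{\otimes2}(\tau_x)=(\id\otimes U_x)\Big(\bigotimes_{i=1}^J\pi_i\Big)(\id\otimes U_x)^\dagger.
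\end{align}
This state is separable, because $\pi_i$ is the average of $\proj u^{\otimes2}$ over unit vectors $u$.

These outputs average to $\id/d^2$, and each is a normalized projector of rank $\prod_im_i(m_i+1)/2$. The classical-quantum channel $x\mapsto\cW^{\otimes2}(\tau_x)$ thus has capacity $\sum_i\log\frac{2m_i}{m_i+1}$ and zero dispersion. The direct part of~\cite[Thm.~4]{tt}, proved with an $O(\log n)$ remainder in~\cite[Sec.~V\,A]{tt}, gives the claim when applied to $\lfloor n/2\rfloor$ uses of this channel. If $n$ is odd, we feed the last use a fixed state.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Choose $J$ with $\frac J2\log\frac43\ge R$. Since $2m_i/(m_i+1)\ge\frac43$, Lemma~\ref{lm:code} gives~\eqref{eq:ppt} for any choice of the $m_i$.

It remains to make~\eqref{eq:flat} small, allowing for inputs that are entangled across the factors of $\cV$. We do so by letting the dimensions grow rapidly. Put $d_i=m_1\cdots m_i$ for $i\ge1$, with the empty product equal to one, and denote the outputs of the factors by $B_1,\dots,B_J$.

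The map $\Theta_i:=\cV_i-\tr(\cdot)\,\id/m_i$ sends every state to an operator of trace norm at most $2m_i^{-\gamma}$. Splitting a matrix into its Hermitian and anti-Hermitian parts gives $\|\Theta_i(X)\|_1\le4m_i^{-\gamma}\|X\|_1$ for all $X$. Any state on $B_{<i}$ and the input of $\cV_i$ can be written as $\sum_{a,b}|a\rangle\!\langle b|\otimes X_{ab}$, with $d_{i-1}^2$ terms and $\|X_{ab}\|_1\le1$. Every output $\sigma$ of $\cV$ therefore satisfies
\begin{align}
 \delta_{\tr}\big(\sigma_{B_{\le i}},\ \sigma_{B_{<i}}\otimes\id/m_i\big)\le\xi_i:=2d_{i-1}^2m_i^{-\gamma}.
\end{align}
Theorem~\ref{th:sym} supplies arbitrarily large $m_i$ with the same $\gamma$. Given $m_1,\dots,m_{i-1}$, we can thus choose $m_i$ so that $\xi_i\le\frac12$ and $\xi_i\log d_i+h_2(\xi_i)\le\delta/J$. Part 1 of Lemma~\ref{lm:facts} then gives
\begin{align}
 H(B_{\le i})_\sigma\ge H(B_{<i})_\sigma+\log m_i-\delta/J.
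\end{align}
Summing over $i$ shows that $H(\sigma)\ge\log d-\delta$. By~\eqref{eq:flat}, every output of $\cW$ has relative entropy at most $\delta$ with respect to $\id/d$. Hence $\chi(\cW)\le\delta$ by~\eqref{eq:radius}, and~\eqref{eq:sep} follows from~\eqref{eq:tt}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:level}}

\begin{proof}[Proof of Part 1]
We adapt the information-theoretic de Finetti argument of Brand\~ao and Harrow~\cite{bh}. Let $\sigma$ attain the minimum in~\eqref{eq:radius}, and let $\rho$ be the output of a codeword that passes level $L$. Then
\begin{align}\label{eq:chain}
 D(\rho\|\sigma^{\otimes n})=\sum_{i=1}^n\big(-H(B_i|B_{<i})_\rho-\tr(\rho_{B_i}\log\sigma)\big).
\end{align}
Fix $i$, and write $B=B_i$ and $C=B_{<i}$. Sending the $L$ copies of the $i$-th input through $\cW$ extends $\rho_{BC}$ to a state on $L$ copies of $B$ and on $C$. This extension is invariant under permutations of the copies.

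By Carath\'eodory's theorem, the normalized projector onto $\Sym^2(\bbC^d)$ is a mixture $\sum_zp_z\proj{u_z}^{\otimes2}$ of at most $d^4$ terms. The operators $dp_z\proj{u_z}$ form a measurement. Performing it and then preparing $u_z$ implements the channel
\begin{align}\label{eq:depol}
 X\mapsto\frac{X+\tr(X)\,\id}{d+1}.
\end{align}
Measure each copy in this way, with outcomes $Z_1,\dots,Z_L$. The conditional state of $C$ depends only on the type of the outcome sequence, so $I(Z_1\dots Z_L:C)\le d^4\log(L+1)$. By the chain rule there is $j$ such that $I(Z_j:C|Y)\le d^4\log(L+1)/L$, where $Y=Z_1\dots Z_{j-1}$.

Let $\rho^y_{BC}$ be the state of the $j$-th copy and of $C$, given $Y=y$. Its average is $\rho_{BC}$, and each $\rho^y_B$ lies in $\im(\cW)$. The operator $\rho^y_{BC}-\rho^y_B\otimes\rho^y_C$ has zero partial trace over $B$, so applying~\eqref{eq:depol} to $B$ divides it by $d+1$. Pinsker's inequality and Jensen's inequality therefore give
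\begin{align}
 \delta_{\tr}\big(\rho_{BC},\ \bbE_y[\rho^y_B\otimes\rho^y_C]\big)\le\frac{d+1}2\sqrt{2I(Z_j:C|Y)}\le\xi.
\end{align}
Put $\eta=2\xi\log d+g(\xi)$. Part 2 of Lemma~\ref{lm:facts} and concavity of the conditional entropy yield $H(B|C)_\rho\ge\bbE_yH(\rho^y_B)-\eta$. The $i$-th term of~\eqref{eq:chain} is thus at most
\begin{align}
 \bbE_yD(\rho^y_B\|\sigma)+\eta\le\chi(\cW)+\eta.
\end{align}
The Holevo bound and Fano's inequality now give $(1-\eps)\log M_L^*(\cW^n,\eps)\le n(\chi(\cW)+\eta)+\log2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Part 2]
Use the channel of Lemma~\ref{lm:code} with $J=1$, $q=2L$ and $t=Kq^2\log^3q$, where $K\ge C_0$ is an absolute constant. Then $d=m$, $\log m\le2t$ and $m^{-\gamma}\le q^{-c_0K}$. For large $K$, Eq.~\eqref{eq:flat} and Part 1 of Lemma~\ref{lm:facts} give
\begin{align}
 \chi(\cW)\le2t\,q^{-c_0K}+h_2(q^{-c_0K})\le0.01
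\end{align}
for all $q\ge2$. Lemma~\ref{lm:code} gives $C_L(\cW)\ge\frac12\log\frac{2m}{m+1}$, which is at least $0.34$ for large $K$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:sound}}\label{app:sound}

\begin{proof}
Write $u=\iota(z)$. Let $g_e$ be the sum of the absolute values of the four forms~\eqref{eq:forms} at $(z_0,z_{e_1},z_{e_2},z_{e_3})$, and let $\bar g$ be the average of $g_e$ over $e$. Since $\|u\|=1$ and $|z_i|^2\le|z_0|^2+|z_i^2-z_0^2|$, we have
\begin{align}\label{eq:norm}
 4\le4|z_0|^2+\bar g.
\end{align}

Choose $x_i\in\{\pm1\}$ to minimize $|z_i-x_iz_0|$. Then $|z_i-x_iz_0|^2\le|z_i^2-z_0^2|$. We claim that $g_e\ge|z_0|^2/9$ whenever $x$ violates the $e$-th equation. Otherwise $z_0\ne0$ and $|z_{e_a}/z_0-x_{e_a}|<\frac13$ for $a=1,2,3$. Since $|x_{e_1}x_{e_2}-b_ex_{e_3}|=2$, this implies
\begin{align}
 g_e\ge|z_{e_1}z_{e_2}-b_ez_0z_{e_3}|\ge\Big(2-\frac79-\frac13\Big)|z_0|^2=\frac89|z_0|^2,
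\end{align}
a contradiction. At least a quarter of the equations are violated, so $\bar g\ge|z_0|^2/36$. Together with~\eqref{eq:norm}, this gives $\bar g\ge4/145$.

Multiply each of the $4T$ forms by a phase that makes its value at $u$ nonnegative, and add them. The sum has a block-diagonal matrix on $\bbC^{4T}$ of norm at most $4$, and its value at $u$ is $\bar g/4$. Restricting to $\bbC^{d_0}$ and dividing by $4$ gives $M\in\cI$ with $\|M\|\le1$ and $u^TMu=\bar g/16\ge1/580$.
\end{proof}

\section{Proof of Lemma~\ref{lm:mean}}\label{app:mean}

We use the following bounds~\cite[Thm.~4.1.1]{tropp}. Let $S=\sum_i\xi_iS_i$, where the $S_i$ are fixed $n_1\times n_2$ matrices and the $\xi_i$ are independent real standard Gaussians or independent uniform signs. If $v$ is at least the larger of $\|\sum_iS_iS_i^\dagger\|$ and $\|\sum_iS_i^\dagger S_i\|$, then
\begin{align}\label{eq:tropp}
 \bbE\|S\|\le\sqrt{2v\log(n_1+n_2)}\qquad\text{and}\qquad\Pr[\|S\|\ge t]\le(n_1+n_2)e^{-t^2/(2v)}.
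\end{align}

\begin{proof}
We have $(GV)^\dagger(GV)=\sum_{a=1}^jX_a^\dagger X_a$, where the matrices $X_a:=\sum_iG_{ai}K_i$ are independent and identically distributed, with $\bbE[X_a^\dagger X_a]=\id$. Separating the real and imaginary parts of $G_{ai}$ writes $X_a$ as a Gaussian series for which we may take $v=\kappa$. Integrating the tail bound in~\eqref{eq:tropp} gives $\bbE\|X_a\|^4=O(\kappa^2\lambda^2)$.

Let $\xi_a$ be independent uniform signs. By symmetrization, the first bound in~\eqref{eq:tropp} applied conditionally on $G$, and Jensen's inequality,
\begin{align}
 \bbE\Big\|\sum_a(X_a^\dagger X_a-\id)\Big\|
 &\le2\,\bbE\Big\|\sum_a\xi_aX_a^\dagger X_a\Big\|\\
 &\le2\sqrt{2\log(2\dim A')}\,\big(j\,\bbE\|X_1\|^4\big)^{1/2}=O\big(\kappa\lambda^{3/2}\sqrt j\big).\qedhere
\end{align}
\end{proof}

\end{document}
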